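# A Short Proof of the Sharpness Bound for ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the generalization bound of Neyshabur, Bhojanapalli, McAllester and Srebro for ReLU networks under Gaussian weight noise. One moment estimate, used twice, replaces their expansion over subsets of layers and their recursion for activation errors. The proof covers every noise level and makes their unspecified constant explicit. We also show that this constant cannot be independent of the width at all noise levels.

## 1 Introduction

PAC-Bayes analysis bounds the test loss of a randomly perturbed network by its training loss, a norm of its weights, and its expected sharpness, which is the mean increase in training loss caused by the perturbation [2, 3, 5]. Neyshabur et al. [8, Theorem 1] bound the sharpness under three conditions on the network (see also [7, Section 6.2]). Their proof first freezes the activations and expands the output over all subsets of perturbed layers. A second induction then follows the number of flipped activations, and the error they cause, through the network. Terms of higher order in the noise are discarded along the way, and the result is stated with an $O(\cdot)$.

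Is it necessary to follow the flips at all? And what may the $O(\cdot)$ depend on? We answer both questions.

- The flips need not be followed. The second condition already keeps every pre-activation away from zero, so it is enough to bound the probability that any unit flips. A single estimate for the frozen network controls both this probability and the change in the output.
- The inequality of [8] holds at every noise level, with an explicit constant that involves no product over layers. For small noise, which is the regime that the argument of [8] addresses, the constant is $3C_3$, where $C_3$ is the parameter of the third condition.
- The $O(\cdot)$ could also be read as a universal constant, valid for all networks and all noise levels. We do not prove that version, because it is false. Section 3 gives a two-layer counterexample.

The comparison with a frozen network, and the way we apply the first condition, come from [8]. The closest later work is by Nagarajan and Kolter [6], who assume that pre-activations are bounded away from zero and choose the noise so that no unit flips. Their induction tracks layer outputs, pre-activations and Jacobians together, and leads to a bound for the unperturbed network, which we do not pursue. Telescoping through Jacobians appears there and in Arora et al. [1]. In [1], and in Lyu et al. [4], the effect of flips is controlled by a separate smoothness assumption. What we add is the observation that the conditions of [8] already permit a no-flip argument, the reduction of that argument to one estimate, and the counterexample.

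### Notation

Let $f_w(x)=W_d\,\phi(W_{d-1}\cdots\phi(W_1x))$, where $\phi(z)=\max\{0,z\}$, $\|x\|=1$, and each $W_k\in\mathbb R^{h_k\times h_{k-1}}$ is nonzero. Put $h=\max_{1\le k\le d}h_k$. We take $d\ge2$, since for $d=1$ there are no activations and Lemma 1 alone bounds the sharpness.

Given $x$, write $a_0=x$, $z_k=W_ka_{k-1}$ and $a_k=D_kz_k$. Here $D_k$ is the diagonal $0/1$ matrix of active units and $D_d=I$, so $a_d=f_w(x)$. Let
$$J_{k,j}=D_kW_k\cdots D_{j+1}W_{j+1},\qquad J_{k,k}=I .$$
We write $W_{k,i}$ for row $i$ of $W_k$, and $\|W_k\|_{2,\infty}$ for the largest Euclidean norm of a row. For a random vector, $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$.

The perturbation $\nu=(\nu_1,\dots,\nu_d)$ has independent entries, those of $\nu_k$ being $\mathcal N(0,\sigma_k^2)$. The expected loss is $L$, and $\widehat L$ is the empirical loss on an i.i.d. sample $S$ of size $m$. As the argument of [8] also requires, the loss takes values in $[0,1]$ and is $C_L$-Lipschitz in the output, and the $\sigma_k>0$ are fixed before $S$ is drawn.

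## 2 Bounding Sharpness

The three conditions rule out cancellation between layers, crowding of pre-activations near zero, and unusually heavy units. They are assumed for each $x\in S$. Appendix C compares our wording with that of [8].

- **(C1)** $\|a_k\|\ge\frac{\mu}{\sqrt{h_j}}\|J_{k,j}\|_F\|a_j\|$ for $1\le j\le k\le d$ and for $(j,k)=(0,1)$.
- **(C2)** $\#\{i:|z_{k,i}|\le t\}\le C_2h_kt$ for all $k<d$ and $t>0$.
- **(C3)** $h_k\|W_k\|_{2,\infty}^2\le C_3^2\|D_kW_k\|_F^2$ for all $k$.

By C1 and C3 no $a_k$ vanishes, so the case $j=k$ of C1 just says $\mu\le1$.

For $\delta\in(0,1)$, set
$$\gamma_i=\frac{\sigma_i\sqrt{h_ih_{i-1}}}{\mu^2\|W_i\|_F},\qquad C_\delta=2\sqrt{\ln(dh/\delta)},\qquad \bar f=\frac1m\sum_{x\in S}\|f_w(x)\|,$$
$$B=\prod_{i=1}^d(1+\gamma_i)-1+\prod_{i=1}^d(1+\gamma_iC_2C_3)\Big(\prod_{i=1}^d(1+\gamma_iC_\delta C_2)-1\Big),$$
$$\mathcal E=\sqrt{\frac1m\Big(\sum_{i=1}^d\frac{\|W_i\|_F^2}{\sigma_i^2}+\ln\frac{2m}\delta\Big)} .$$
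Writing $A$ for the constant in the $O(\cdot)$, the bound of [8] is
$$\mathbb E_\nu L(f_{w+\nu})-\widehat L(f_w)\le A\,B\,C_L\bar f+\mathcal E.\tag{1}$$

To state our result, define
$$\beta_i=\max_{x\in S}\frac{\sigma_i\sqrt{h_ih_{i-1}}}{\mu^2\|D_iW_i\|_F},\qquad \Gamma=\sum_{i=1}^d\beta_i,\qquad R=\max_{x\in S,\ k<d}h_k\|W_k\|_{2,\infty}\|a_{k-1}\| .$$
Thus $\Gamma$ is the total relative noise, and $R$ measures the scale of the hidden layers.

**Theorem 1.** *Fix any $\sigma_1,\dots,\sigma_d>0$. With probability at least $1-\delta$ over $S$, every $w$ satisfying C1–C3 obeys*
$$\mathbb E_\nu L(f_{w+\nu})-\widehat L(f_w)\le 2\Gamma C_L\bar f+\theta^{\,1+C_\delta^2}+\mathcal E,\qquad \theta=\min\{1,\,3C_\delta C_2R\,\Gamma\}.\tag{2}$$
*In particular, (1) holds with*
$$A=3C_3\max\Big\{1,\ \frac{R}{C_L\bar f}\,\theta^{\,C_\delta^2}\Big\}.$$

To interpret the constant, note first that $A=3C_3$ for every network once the noise is small enough. For example, $\theta\le1/e$ suffices whenever $R\le(dh/\delta)^4C_L\bar f$.

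Second, $A=3C_3$ at all noise levels if $R\le C_L\bar f$. Every network can be put in this form by multiplying $(W_1,\sigma_1)$ by a small $t>0$ and $(W_d,\sigma_d)$ by $1/t$. This leaves the perturbed predictor, $\gamma_i$, $\mu$, $C_3$ and $\mathcal E$ unchanged, at the price of replacing $C_2$ by $C_2/t$.

Third, $R$ conceals no product of layer norms, because C1 and C3 give $R\le \frac{C_3}{\mu}\max_{x,k}\sqrt{h_kh_{k-1}}\,\|a_k\|$.

Finally, the lemmas of [8] define $\gamma_i$ with $\|D_iW_i\|_F$ in the denominator. If $B$ is accordingly formed from the $\beta_i$, the factor $3C_3$ becomes $3$.

**Proof of Theorem 1.** By the PAC-Bayes inequality (Lemma 4), it suffices to bound the expected sharpness $\mathbb E\widehat L(f_{w+\nu})-\widehat L(f_w)$. Fix $x\in S$ and define the frozen network by
$$\tilde a_0=x,\qquad \tilde z_k=(W_k+\nu_k)\tilde a_{k-1},\qquad \tilde a_k=D_k\tilde z_k .$$
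The loss is Lipschitz and lies in $[0,1]$, so its expected increase at $x$ is at most
$$C_L\,\mathbb E\|\tilde a_d-a_d\|+\Pr[f_{w+\nu}(x)\ne\tilde a_d].\tag{3}$$

For $s\ge1$, put $p=1+s^2$ and $P_k(s)=\prod_{j\le k}(1+s\beta_j)$. The first term of (3) is controlled by the following estimate.

**Lemma 1.** *For $0\le k\le d$, we have $\|\tilde a_k-a_k\|_{L^p}\le(P_k(s)-1)\|a_k\|$, and hence $\|\tilde a_k\|_{L^p}\le P_k(s)\|a_k\|$.*

For the second term, let $t$ decrease to $|z_{k,i}|$ in C2. The count on the left is at least one, so every hidden unit satisfies
$$|z_{k,i}|\ge\frac1{C_2h_k}.\tag{4}$$
A unit must cross this gap in order to flip, and Lemma 1 shows that this is unlikely.

**Lemma 2.** $\Pr[f_{w+\nu}(x)\ne\tilde a_d]\le dh\,\big(C_2R\,(P_d(s)-1)\big)^p$.

Both lemmas are proved in Appendix A. If $\theta=1$, then (2) is trivial, so suppose $\theta<1$. Since $|z_{k,i}|\le R/h_k$, inequality (4) gives $C_2R\ge1$, and so $C_\delta\Gamma<1/3$. Also $C_\delta>1$. Therefore
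$$P_d(s)-1\le e^{s\Gamma}-1\le2s\Gamma\qquad\text{for }1\le s\le C_\delta .$$
Lemma 1 with $s=1$ bounds the first term of (3) by $2\Gamma C_L\|f_w(x)\|$. Lemma 2 with $s=C_\delta$ bounds the second by $dh\,(2\theta/3)^p$, which is at most $\theta^p$ because $p=1+C_\delta^2\ge4\ln(dh)$. Averaging over $S$ proves (2).

To deduce (1), note that C3 gives $\|W_i\|_F\le C_3\|D_iW_i\|_F$, so $\Gamma\le C_3\sum_i\gamma_i$. Keeping only the linear terms of $B$ gives $B\ge(1+C_\delta C_2)\sum_i\gamma_i$. Hence
$$2\Gamma C_L\bar f+\theta^{\,1+C_\delta^2}\le3\Gamma(1+C_\delta C_2)\max\{C_L\bar f,\ R\,\theta^{\,C_\delta^2}\}\le A\,B\,C_L\bar f.\qquad\square$$

## 3 The Hidden Constant

Could $A$ be a universal constant? The next result shows that it cannot, even if it is allowed to depend on $d,\mu,C_2,C_3$ and $\delta$. Nothing in this section is used in the proof of Theorem 1.

**Theorem 2.** *Fix $\delta\in(0,1)$. There are $c,n_0>0$ such that the following holds for all integers $n,h$ with $n_0\le n\le h^{2/3}$. There exist a two-layer network of width $h$, a data distribution, a loss, noise levels and a sample size, with*
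$$\mu=\tfrac12,\quad C_2=1,\quad C_3=\sqrt3,\quad R=h,\quad C_L\bar f\ge1,\quad \Gamma\le7n/h,$$
*for which (1) fails on every sample unless $A\ge c\sqrt n/C_\delta$.*

Taking $n=\lfloor h^{2/3}\rfloor$ forces $A=\Omega(h^{1/3}/\sqrt{\ln h})$, although $\Gamma\to0$. In this example the flips move the output by an amount of order $\sqrt h\,\sigma_1^{3/2}$. Terms of order $\sigma^{3/2}$ are among those discarded in [8], and they are not negligible uniformly in the width.

Taking $n=\lceil\ln^2h\rceil$ still forces $A\to\infty$, while $C_\delta C_2R\,\Gamma=O(\ln^{5/2}h)$. So the small-noise range $\theta\le1/e$ given after Theorem 1 cannot in general be enlarged by more than a polylogarithmic factor.

One more reading of (1) lets $A$ depend on the architecture and the conditions, but not otherwise on the weights, the loss or the noise. That version is true, with
$$A=\prod_{i=1}^d\frac{C_3\sqrt{h_{i-1}}}{\mu}.\tag{5}$$
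It follows from the Lipschitz argument of [9], as shown in Appendix A.4.

## 4 Conclusion

The sharpness bound of [8] follows from one telescoping sum and Markov's inequality. Its constant is $3C_3$ for small noise, and in general it must grow with the width for larger noise. We have not determined the best rate of growth. Since C2 forces the gap (4), the constant $C_2$ is large whenever a single pre-activation is tiny, which is the practical limitation discussed in [6]. A width-independent bound that tolerates many flips will need conditions beyond C1–C3.

## References

[1] S. Arora, R. Ge, B. Neyshabur and Y. Zhang. Stronger generalization bounds for deep nets via a compression approach. ICML, 2018. arXiv:1802.05296.

[2] G. K. Dziugaite and D. M. Roy. Computing nonvacuous generalization bounds for deep (stochastic) neural networks with many more parameters than training data. UAI, 2017.

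[3] J. Langford and R. Caruana. (Not) bounding the true error. NIPS, 2001.

[4] S.-H. Lyu, L. Wang and Z.-H. Zhou. Improving generalization of deep neural networks by leveraging margin distribution. Neural Networks, 2022. arXiv:1812.10761.

[5] D. McAllester. PAC-Bayesian stochastic model selection. Machine Learning, 51, 2003.

[6] V. Nagarajan and J. Z. Kolter. Deterministic PAC-Bayesian generalization bounds for deep networks via generalizing noise-resilience. ICLR, 2019. arXiv:1905.13344.

[7] B. Neyshabur. Implicit regularization in deep learning. PhD thesis, 2017. arXiv:1709.01953.

[8] B. Neyshabur, S. Bhojanapalli, D. McAllester and N. Srebro. Exploring generalization in deep learning. arXiv:1706.08947, 2017.

[9] B. Neyshabur, S. Bhojanapalli and N. Srebro. A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. ICLR, 2018. arXiv:1707.09564.

## A Proofs

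We abbreviate $P_k=P_k(s)$, so that $P_0=1$ and $P_k-P_{k-1}=s\beta_kP_{k-1}$.

### A.1 Proof of Lemma 1

We use induction on $k$, the case $k=0$ being trivial. Unrolling the identity $\tilde a_k-a_k=D_kW_k(\tilde a_{k-1}-a_{k-1})+D_k\nu_k\tilde a_{k-1}$ gives
$$\tilde a_k-a_k=\sum_{j=1}^kJ_{k,j}D_j\,\nu_j\,\tilde a_{j-1}.$$
Condition C1, applied to $(j,k)$ and then to $(j-1,j)$, gives
$$\|a_k\|\ge\frac{\mu^2\|D_jW_j\|_F}{\sqrt{h_jh_{j-1}}}\|J_{k,j}\|_F\|a_{j-1}\|\ge\frac{\sigma_j}{\beta_j}\|J_{k,j}\|_F\|a_{j-1}\|.$$
The matrix $\nu_j$ is independent of $\tilde a_{j-1}$, and $\|J_{k,j}D_j\|_F\le\|J_{k,j}\|_F$. So the triangle inequality, the Gaussian moment bound (Lemma 3) and the induction hypothesis yield
$$\|\tilde a_k-a_k\|_{L^p}\le\sum_{j=1}^ks\sigma_j\|J_{k,j}\|_F\,P_{j-1}\|a_{j-1}\|\le\sum_{j=1}^ks\beta_jP_{j-1}\|a_k\|=(P_k-1)\|a_k\|.\qquad\square$$

### A.2 Proof of Lemma 2

For unit $i$ of a hidden layer $k$,
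$$\tilde z_{k,i}-z_{k,i}=W_{k,i}(\tilde a_{k-1}-a_{k-1})+(\nu_k\tilde a_{k-1})_i .$$
Since $\mu\le1$ and $\|D_kW_k\|_F\le\sqrt{h_k}\|W_k\|_{2,\infty}$, we have $\sigma_k\le\beta_k\|W_k\|_{2,\infty}$. Lemmas 1 and 3 then give
$$\|\tilde z_{k,i}-z_{k,i}\|_{L^p}\le\|W_k\|_{2,\infty}\|a_{k-1}\|\,(P_{k-1}-1+s\beta_kP_{k-1})\le\frac R{h_k}(P_d-1).$$
By (4) and Markov's inequality, the signs of $\tilde z_{k,i}$ and $z_{k,i}$ differ with probability at most $(C_2R(P_d-1))^p$. If the signs agree at all hidden units, then $\tilde a_k=\phi(\tilde z_k)$ for every $k<d$, and so $\tilde a_d=f_{w+\nu}(x)$. A union bound over the at most $dh$ hidden units finishes the proof. $\square$

### A.3 Proof of Theorem 2

Let the data distribution be concentrated on one example, with $x=1\in\mathbb R$. Take
$$W_1=\tfrac1h(1,2,\dots,h)^\top,\qquad W_2=(\underbrace{n^{-1/2},\dots,n^{-1/2}}_{n},0,\dots,0,1).$$
All units are active, $h/3\le\|W_1\|_F^2\le h$, $\|W_2\|_F^2=2$, and $f_w(x)=1+\frac{\sqrt n(n+1)}{2h}\in[1,2]$. These facts give C1 with $\mu=1/2$, C3 with $C_3=\sqrt3$, and $R=h$. Condition C2 holds with $C_2=1$, even without the absolute value and even at the output layer. So the example also meets the conditions exactly as printed in [8].

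Set $\sigma_1=n/h$ and, for now, $\sigma_2=0$. With independent standard Gaussians $g_i$, the output changes by
$$Y=\sum_{i=1}^h(W_2)_i\big(\phi(i/h+\sigma_1g_i)-i/h\big).$$
The $i$-th bracket has variance at most $\sigma_1^2$ and mean $\mathbb E\phi(\sigma_1g_i-i/h)\ge0$. For $i\le n$ this mean is at least $\kappa\sigma_1$, where $\kappa=\mathbb E\phi(g_1-1)\in(0,1)$. Hence $\mathbb EY\ge\kappa\sigma_1\sqrt n$ and $\operatorname{Var}Y\le2\sigma_1^2$. Chebyshev's inequality gives
$$\Pr\big[Y\ge\kappa\sigma_1\sqrt n/2\big]\ge1-\frac8{\kappa^2n}.$$

Let the loss of an output $u$ be $\min\{1,C_L|u-f_w(x)|\}$, with $C_L=2/(\kappa\sigma_1\sqrt n)\ge1$. Then $\widehat L(f_w)=0$, and the left side of (1) is at least $3/4$ if $n_0$ is large.

We have $\beta_i=\gamma_i$ and $\gamma_1\le4\sqrt3\,\sigma_1<7\sigma_1$. By dominated convergence we can choose $\sigma_2>0$ so small that the left side of (1) remains at least $1/2$ and $\Gamma\le7\sigma_1$. Then choose $m$ so large that $\mathcal E\le1/4$.

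Since $\sigma_1\le h^{-1/3}$, a large $n_0$ also ensures $C_\delta\sigma_1\le1$, and so $B=O(C_\delta\sigma_1)$. Inequality (1) therefore requires
$$\tfrac14\le A\,B\,C_L\bar f=A\cdot O(C_\delta/\sqrt n).\qquad\square$$

### A.4 Proof of (1) with the constant (5)

Let $u_k$ be the expected distance between the outputs of layer $k$ in $f_{w+\nu}$ and in $f_w$. Let $N_k=\prod_{j\le k}\|W_j\|_F$, which is at least $\|a_k\|$. Since $\phi$ is 1-Lipschitz,
$$u_k\le\|W_k\|_F\,u_{k-1}+\sigma_k\sqrt{h_k}\,(u_{k-1}+N_{k-1}).$$
As $\sigma_k\sqrt{h_k}\le\gamma_k\|W_k\|_F$, this gives $u_k+N_k\le(1+\gamma_k)\|W_k\|_F(u_{k-1}+N_{k-1})$. Hence $u_d\le(\prod_k(1+\gamma_k)-1)N_d\le BN_d$.

By C3 and C1, $\|W_k\|_F\le\frac{C_3\sqrt{h_{k-1}}}{\mu}\frac{\|a_k\|}{\|a_{k-1}\|}$, so $N_d\le A\|f_w(x)\|$. Multiply by $C_L$, average over $S$, and apply Lemma 4. $\square$

## B Supporting results

Both facts below are standard. The first is an $L^p$ form of [8, Lemma 3], and the second is a form of McAllester's bound [5].

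**Lemma 3.** *Let $M$ be a fixed matrix, $v$ a random vector independent of $\nu_j$, and $p\ge2$. Then $\|M\nu_jv\|_{L^p}\le\sqrt{p-1}\,\sigma_j\|M\|_F\|v\|_{L^p}$.*

*Proof.* For a standard Gaussian $g$, integration by parts and Jensen's inequality give $\mathbb E|g|^p=(p-1)\mathbb E|g|^{p-2}\le(p-1)\|g\|_{L^p}^{p-2}$. Thus $\|g\|_{L^p}^2\le p-1$. Given $v$, the vector $\nu_jv$ has the law of $\sigma_j\|v\|G$, where $G$ is a standard Gaussian vector. The triangle inequality in $L^{p/2}$ gives
$$\|MG\|_{L^p}^2\le\sum_i\|(MG)_i\|_{L^p}^2\le(p-1)\|M\|_F^2.\qquad\square$$

**Lemma 4.** *With probability at least $1-\delta$ over $S$, every $w$ satisfies $\mathbb E_\nu L(f_{w+\nu})\le\mathbb E_\nu\widehat L(f_{w+\nu})+\mathcal E$.*

*Proof.* For a fixed predictor, let $Z=\max\{0,L-\widehat L\}$. Hoeffding's inequality gives $\Pr_S[e^{mZ^2}>u]\le u^{-2}$ for $u\ge1$, so $\mathbb E_Se^{mZ^2}\le2$. Let $\pi$ be the law of $\nu$. By Fubini's theorem and Markov's inequality, $\mathbb E_\pi e^{mZ^2}\le2/\delta$ with probability at least $1-\delta$. On this event, Jensen's inequality and the Donsker–Varadhan inequality give, for every distribution $Q$,
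$$m(\mathbb E_QZ)^2\le\mathbb E_Q[mZ^2]\le KL(Q\|\pi)+\ln\mathbb E_\pi e^{mZ^2}\le KL(Q\|\pi)+\ln(2/\delta).$$
Take $Q$ to be the law of $w+\nu$, for which $KL(Q\|\pi)=\sum_i\|W_i\|_F^2/(2\sigma_i^2)$. $\square$

## C Conditions in Theorem 1

**Condition C1.** In [8] this is required for a product of layers $a,\dots,b$ split at $c$. We need only the products that start at the input, where $a=0$. The printed range $a<c<b$ omits our end cases $(j,k)=(0,1)$ and $j=k$. However, the proof of Lemma 1 of [8] uses both, for noise in the first and last layers, and Appendix D of [8] includes $c=a$ in the condition.

Our proof also covers the printed range. Put
$$\mu_0=\min\Big\{\mu,\ 1,\ \min_{x\in S}\frac{\sqrt{h_0}\,\|a_1\|}{\|D_1W_1\|_F}\Big\},$$
which is positive by C2 and C3, and apply (2) with $\mu_0$ in place of $\mu$. Then $\Gamma\le C_3(\mu/\mu_0)^2\sum_i\gamma_i$ for the original $\gamma_i$, so (1) follows with an extra factor $(\mu/\mu_0)^2$ in $A$. Some such factor is then unavoidable. Replacing $W_1$ by $(W_1,\,TW_1)$ and $x$ by $(x,0)$ preserves the printed conditions and the law of the perturbed output, while $\gamma_1\to0$ as $T\to\infty$.

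**Condition C2.** In [8] this is printed without the absolute value, but it is applied with the absolute value, at thresholds that vary with the noise. The printed form implies ours, so Theorem 1 covers both.

**Condition C3.** This is unchanged. With $\|W_i\|_F$ in the definition of $\gamma_i$, the constant $A$ must depend on $C_3$ even for small noise. Take $x=1$, $W_1=(1,-T)^\top$ with $T\ge1$, $W_2=(1,0)$, and the loss $\min\{1,|u-1|\}$. Then $\mu=C_2=1$ and $C_3=\sqrt2\,T$. As $\sigma_1\to0$ with $\sigma_2=\sigma_1^2$, the sharpness is asymptotic to $\sqrt{2/\pi}\,\sigma_1$, while $B=O(C_\delta\sigma_1/T)$. Letting $m\to\infty$ forces $A=\Omega(C_3/C_\delta)$.
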